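# Adaptive Trials That Are Never Worse than Equal Randomization in Expected Efficacy and Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Response-adaptive randomization is meant to treat participants better than equal randomization (ER). We ask when this can be guaranteed for several endpoints at once. For i.i.d. participants with $m$ bounded endpoints, call a design *harmless* if, under every distribution, each participant's expected outcome on each endpoint is at least its value under ER. The expectation includes the earlier trial data and the participant's covariates. We prove that a harmless design can benefit participant $n$ if and only if $n\ge 2m$ and the treatment effects on the $m$ endpoints are linearly independent. We construct an explicit correction that makes any candidate dosing rule exactly harmless. Under linear independence, it yields a harmless design whose expected utility converges to that of the best personalized rule that is no worse than ER on any endpoint. For efficacy and safety without covariates, three regimes appear. With two arms, no harmless design benefits anyone. Over distributions with a fixed small margin of linear independence, the minimax regret is of order $\sqrt n$ with three arms, up to a factor $\sqrt{\log n}$, and of order $n^{2/3}$ with four or more.

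## 1 Introduction

A dose-ranging trial compares several doses on efficacy and safety, usually under equal randomization (ER). The ethical case for replacing ER with response-adaptive randomization (RAR) is that participants should fare better. Kanrar et al. (2025) pursue this aim with risk-inclusive Thompson sampling (RiTS), which uses covariates to optimize a weighted sum of the two endpoints. Their experiments suggest that RiTS is safer than ER.

Turning such evidence into a guarantee meets three obstacles. (1) A weighted sum can improve while one endpoint deteriorates. (2) The working model that drives allocation may be wrong. (3) Early in the trial, no allocation other than ER is known to match ER on both endpoints, and ER matches itself with no room for estimation error.

We therefore study the guarantee directly. A design is *harmless* if no participant has a lower expected outcome than under ER, on any endpoint, whatever the true distribution. Assuming i.i.d. participants and $m$ bounded endpoints, we determine exactly who can benefit from a harmless design (Theorem 1). We then correct an arbitrary candidate rule so that its expected gain is an exact nonnegative multiple of a prescribed vector (Theorem 2). This gives harmless designs that learn the best admissible rule when the treatment effects on the endpoints are linearly independent (Theorem 3).

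Theorem 4 determines the cost. The table gives the answer for two endpoints and no covariates. Its last two rows concern distributions with a fixed small margin, defined in Section 2.4.

| Arms | Best possible performance of a harmless design |
|---|---|
| 2 | No gain, even if one arm is better on both endpoints |
| 3 | Minimax regret between orders $\sqrt n$ and $\sqrt{n\log n}$ |
| 4 or more | Minimax regret of order $n^{2/3}$ |

Section 1.1 discusses earlier work. Section 2 presents the framework and the designs, Section 3 gives the optimal rates, and Section 4 discusses limitations. All proofs are in Appendix A.

### 1.1 Related Work

**Participant Benefit in Adaptive Trials.** Whether RAR helps participants is disputed (Hey and Kimmelman, 2015; Thall et al., 2015; Robertson et al., 2023). Recent designs accommodate richer outcomes through a weighted sum, a prioritized composite, or a distributional score (Kanrar et al., 2025; Mukherjee, 2026; Baldi Antognini et al., 2026). We require a separate finite-sample guarantee for each endpoint.

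**Expedient Learning.** For one endpoint, rules that improve expected reward in every environment are classical (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). Bousquet et al. (2022) obtain a related guarantee for classification. The case $m=1$ of Theorem 1(b), without covariates, is such a classical rule. We know of no corresponding theory for several endpoints.

**Bandits with Safety Constraints.** Conservative and constrained bandits typically permit a fixed loss relative to a baseline, or assume a known strictly safe action (Wu et al., 2016; Pacchiano et al., 2021). Daulton et al. (2019) adapt Thompson sampling to a baseline constraint on a second outcome. Closest to our rates, Procaccia et al. (2024) obtain regret of order $n^{2/3}$, up to logarithms, under fairness constraints that uniform allocation meets with equality. Their constraints hold with high probability. Such a guarantee leaves an error event whose contribution to expected harm must still be removed. Section 3 also shows that the two kinds of guarantee can have different regret exponents.

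**Sources of the Techniques.** The continuation argument in Theorem 1 follows the idea behind Lehmann's (1952) nonexistence of unbiased tests for multiparameter hypotheses. Obtaining exact expectations from samples is the theme of Bernoulli factories (Keane and O'Brien, 1994; Dughmi et al., 2017). Our three-arm design borrows their device of refining bounds only until a random decision is determined (Łatuszyński et al., 2011).

## 2 Methods

### 2.1 Framework

There are $K\ge2$ arms. Participant $n$ has covariates $X_n\in\mathbb R^d$ and potential outcomes $Y_n(a)\in[0,1]^m$, with larger values preferred. Efficacy and safety give $m=2$, and $d=0$ means no covariates. A *rule* $\pi(a\mid x)$ is a measurable assignment distribution. ER is the rule $\bar\pi\equiv1/K$. We assume:

- **(A1) Sampling.** The profiles $(X_n,Y_n(1),\dots,Y_n(K))$ are i.i.d. with an arbitrary law $P$.
- **(A2) Randomization.** The arm $A_n$ is drawn from $q_n(\cdot\mid X_n)$, where the rule $q_n$ depends only on earlier observations and external randomness. We observe $Y_n=Y_n(A_n)$.

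Define the centered treatment effect and the *gain* of a rule over ER by
$$v_P(x,a)=\mathbb E\Big[Y(a)-\frac1K\sum_{a'}Y(a')\,\Big|\,X=x\Big],\qquad g_P(\pi)=\mathbb E\sum_a\pi(a\mid X)\,v_P(X,a).$$
The gain of participant $n$ is $G_n(P)=\mathbb E\,g_P(q_n)\in[-1,1]^m$. Vector inequalities are coordinatewise.

**Definition 1.** A design is *harmless* if $G_n(P)\ge0$ for all $n$ and $P$.

Equivalently, before covariates are recorded, each participant weakly prefers the design to ER for all nonnegative weights on the endpoints and all prior beliefs about $P$.

**Definition 2.** A vector $y\ne0$ is *neutral* for $P$ if $y\cdot v_P(X,a)=0$ almost surely for every $a$. The law $P$ is *degenerate* if it has a neutral vector.

For an observation collected under ER, the score
$$Z(\pi)=\{K\pi(A\mid X)-1\}\,Y \tag{1}$$
has mean $g_P(\pi)$ and entries in $[-K,K]$. We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the maximum norm, $e_k$ for a coordinate vector, and $\mathbf 1$ for the vector of ones. Positive constants $c,C$ depend only on $K$ and $m$ unless stated otherwise.

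### 2.2 Who Can Benefit from a Harmless Design

**Theorem 1.**

(a) *If $G_n(P)\ge0$ for every $P$, then $G_n(P)=0$ whenever $P$ is degenerate or $n<2m$. The same holds with $G_n$ replaced by the total expected gain of a trial that enrolls at most $n$ participants under any stopping rule.*

(b) *There is one harmless design for which every coordinate of $G_n(P)$ is strictly positive whenever $P$ is nondegenerate and $n\ge2m$.*

If the covariate takes $J$ values, nondegenerate laws exist exactly when $J(K-1)\ge m$. For efficacy and safety, benefit therefore requires either a third arm or a covariate that modifies the effects.

Degenerate laws include those where the two endpoints agree perfectly. A design that benefits participants in that favorable case must harm them under another law.

Protecting an entire outcome distribution amounts to protecting infinitely many endpoints, and this rules out all benefit.

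**Corollary 1.** *Consider one real-valued outcome, with any number of arms and covariates. Suppose that, under every law, participant $n$'s outcome is stochastically at least as large as under ER. Then, under every law, it has the same distribution as under ER.*

### 2.3 An Exact Correction for a Candidate Rule

The design in Theorem 1(b) stays close to ER. The following correction permits large departures.

Its inputs are a candidate rule $\pi_0$, auxiliary rules $\pi_1,\dots,\pi_m$, a vector $b\in[0,K]^m$, and a number $r\in(0,K]$. They express the *claims* that $\pi_k$ has gain $c_k$, where $c_0=b$ and $c_k=re_k$ for $k\ge1$. The inputs may come from any procedure, including RiTS, fitted to separate data. The claims may be false.

Take $2m+1$ independent batches of $N$ ER observations, labeled $0,1,\dots,m,1',\dots,m'$. Set
$$B=2mK,\qquad \varepsilon=\frac r{18mK},\qquad \gamma=\min\Big\{1,\frac{B^2}{N\varepsilon^2}\Big\},\qquad \psi(z)=\Big(1-\frac{|z|}{\varepsilon}\Big)_+ .$$

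**(Step 1) Leave-one-out checks.** In batch $k$ or $k'$, put $D_i=Z_i(\pi_k)-c_k$ and $\bar D_{-i}=N^{-1}\sum_{l\ne i}D_l$. Compute
$$T=\frac{1-\gamma}N\sum_i\psi(\bar D_{-i}),\qquad U=\frac{1-\gamma}N\sum_iD_i\,\psi(\bar D_{-i}). \tag{2}$$
Call the results $(T_k,U_k)$ or $(T_k',U_k')$.

**(Step 2) Columns.** Put $u_0=U_0/r$. For $k\ge1$, put $u_k=T_ke_k+U_k/r$ and $u_k'=T_k'e_k+U_k'/r$.

**(Step 3) Coefficients.** With $W=\det(u_1',\dots,u_m')$, let
$$\alpha_0=WT_0\det(u_1,\dots,u_m),\qquad \alpha_k=-WT_k\det(u_1,\dots,u_{k-1},u_0,u_{k+1},\dots,u_m).$$

**(Step 4) Corrected rule.** Return $\hat\pi=\bar\pi+\sum_{k=0}^m\alpha_k(\pi_k-\bar\pi)$.

**Theorem 2.** *For all fixed inputs, all $N\ge1$ and all $P$:*

(a) *For every realization of the data, $\hat\pi$ is a rule and $\hat\pi\ge\min\{\pi_0,1/(2K)\}$.*

(b) *$\mathbb E\,g_P(\hat\pi)=\lambda b$ for a scalar $\lambda\in[0,1]$.*

(c) *$1-\lambda\le C(\zeta+N^{-1/2})/r$, where $\zeta=\max_k\|g_P(\pi_k)-c_k\|$.*

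False claims can thus shrink the expected gain but cannot change its direction. For example, if the safety coordinate of $b$ is zero, expected safety equals that of ER exactly.

### 2.4 Trial Optimization Using the Correction

Let $\Pi$ be the convex hull of $L\ge2$ rules, with $\bar\pi\in\Pi$, and put $\Lambda=\log(2mL)$. Fix utility weights $w\ge0$ with $|w|=1$. The benchmark and the regret are
$$V(P)=\max\{w\cdot g_P(\pi):\pi\in\Pi,\ g_P(\pi)\ge0\},\qquad \mathrm{Reg}_n(P)=\sum_{t\le n}\{V(P)-w\cdot G_t(P)\}.$$
The *margin* measures how freely the endpoints can be moved separately:
$$s(P)=\max\{s\ge0:[-s,s]^m\subseteq g_P(\Pi)\}=\min_{|y|=1}\max_{\pi\in\Pi}\,y\cdot g_P(\pi). \tag{3}$$
The equality follows from the separating hyperplane theorem. Without covariates and with $\Pi$ containing all allocations, $s(P)>0$ exactly when $P$ is nondegenerate.

**Algorithm 1.** Fix probabilities $p_1,p_2,\dots$ in $(0,1]$. For participant $n$:

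1. With probability $p_n$, independently of everything else, label the participant a *monitor* and use ER.
2. Otherwise, split the earlier monitors, in order of arrival, into $2m+2$ batches of the largest common size $N$. Use ER if $N=0$.
3. Let $\hat g(\pi)$ average $Z(\pi)$ over the first batch. Let $r$ be the margin (3) computed from $\hat g$. Use ER if $r=0$.
4. Choose $\pi_0\in\Pi$ maximizing $w\cdot\hat g(\pi)$ subject to $\hat g(\pi)\ge0$, and put $b=\hat g(\pi_0)$. For $k\ge1$, choose $\pi_k\in\Pi$ with $\hat g(\pi_k)=re_k$. Break ties lexicographically.
5. Apply Section 2.3 to the other batches and randomize with $\hat\pi$.

**Theorem 3.** *Algorithm 1 is harmless, and participant $n$ has known propensities of at least $p_n/K$. If $s(P)>0$ and $n\ge2$, then*
$$w\cdot G_n(P)\ge(1-p_n)V(P)-\frac C{s(P)}\sqrt{\frac{\Lambda}{p_1+\dots+p_{n-1}}}. \tag{4}$$
*For $s\in(0,1]$ and $p_t=\min\{1,(\Lambda/(s^2t))^{1/3}\}$, every $P$ with $s(P)\ge s$ satisfies*
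$$\mathrm{Reg}_n(P)\le C\min\{n,\ \Lambda^{1/3}(n/s)^{2/3}\}.$$

Harmlessness holds even if the assumed margin $s$ is wrong. Taking $p_t=K\delta$ gives the propensity floor $\delta$ that Kanrar et al. (2025) impose for inference. Then $(1-K\delta)V(P)$ is the best admissible value after mixing the rules of $\Pi$ with ER to obtain that floor.

**Corollary 2.** *There is one harmless design such that, for every nondegenerate $P$,*
$$w\cdot G_n(P)\longrightarrow\sup\{w\cdot g_P(\pi):\pi\text{ any rule},\ g_P(\pi)\ge0\}.$$

No outcome model or smoothness condition is needed.

## 3 Optimal Regret without Covariates

Here there are no covariates and $\Pi$ contains all allocations. Let
$$R_n^*(s)=\inf_{\text{harmless designs}}\ \sup_{P:\,s(P)\ge s}\mathrm{Reg}_n(P).$$
The designs may depend on $n$ and $s$, but must be harmless under all laws. A *Bernoulli law* is one whose $mK$ potential outcomes are independent and binary.

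**Theorem 4.** *There is $s_0=s_0(K,m)>0$ such that the following hold for all weights $w$, all $0<s\le s_0$ and all $n\ge2$.*

(a) *Let $m\ge2$, $K\ge m+2$ and $\Psi=\min\{n,(n/s)^{2/3}\}$. Then $c\Psi\le R_n^*(s)\le C\Psi$. The lower bound also holds for designs that only ensure $\sum_{t\le n}G_t(P)\ge-cs\Psi\mathbf 1$ for all $P$.*

(b) *Let $m=2$ and $K=3$. Then $c\sqrt n\le R_n^*(s)\le C_s\sqrt{n\log n}$, where $C_s$ depends only on $s$.*

(c) *Every harmless design satisfies $\|G_n(P)\|\le Cs(P)\sqrt n$ at every Bernoulli law with means in $[1/4,3/4]$.*

At the laws in (c), a gain of constant size requires order $s(P)^{-2}$ participants, even if one arm is clearly best on every endpoint. Inequality (4) with $p_t=1/2$ matches this waiting time.

The exponent $2/3$ arises because the ER baseline depends on inferior arms. The trial must keep sampling them to learn what level of safety it has to match. With three arms, it suffices to do this sampling in a small random fraction of trials.

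**Remark 1.** That saving is unavailable under a high-probability guarantee. Let $m=2$, $K=3$ and $w=e_1$. Suppose that, under every $P$, all of $g_P(q_1),\dots,g_P(q_n)$ are nonnegative with probability at least $3/4$. Then the regret is at least $cn^{2/3}$ at one fixed nondegenerate law.

## 4 Discussion

An adaptive trial can match ER in expected efficacy and safety for every participant and, under nondegeneracy, still learn the best admissible personalized rule. Prespecified subgroups can also be protected by treating each subgroup's outcomes as further endpoints.

The results have several limits. First, harmlessness averages over trial histories. It is not a guarantee conditional on the realized history, or on survival past an outcome-dependent stopping rule. Second, the impossibility in Theorem 1 uses zero tolerance. If expected harm $\alpha>0$ is allowed, a two-arm trial can adapt once level-$\alpha$ confidence bounds certify a dominant arm. The lower bound in Theorem 4(a) does tolerate some harm. Third, our constants are large and unoptimized, so the designs are not yet suited to early-phase sample sizes. Finally, the optimal dependence on $\Pi$, the logarithm in Theorem 4(b), and the rate for $K=m+1$ with $m\ge3$ remain open.

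## Appendix A: Technical Results

### A.1 Additional Details

Auxiliary notation is local to each proof. Without covariates, write $v_a$ for the centered effect of arm $a$, so that $\sum_av_a=0$. Let $N_a$ count the assignments to arm $a$ among $n$ participants.

Suppose two Bernoulli laws have means in $[1/8,7/8]$ that differ only on arm $a$, by at most $\eta$. The relative entropy between the trial distributions is $\mathbb EN_a$ times that between the arm distributions (Lattimore and Szepesvári, 2020, Lemma 15.1). Pinsker's inequality bounds their total variation distance by
$$\mathrm{TV}\le C\eta\sqrt{\mathbb EN_a}. \tag{5}$$

### A.2 Some Useful Lemmas

**Lemma 1 (Leave-one-out check).** *Let $D_1,\dots,D_N$ be i.i.d. in $\mathbb R^m$ with mean $\mu$ and $|D_i|\le B$, and let $0<\varepsilon\le B$. The statistics (2) satisfy $0\le T\le1$ and*
$$\mathbb EU=\mu\,\mathbb ET,\qquad |U|\le3\varepsilon(1-T),\qquad \mathbb E(1-T)\le\frac{|\mu|+(1+\sqrt m)B/\sqrt N}{\varepsilon}.$$

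In the next two lemmas, $K=3$, $m=2$, and there are no covariates. Write $\theta=(v_1,v_2,v_3)$ for a triple with sum zero and $s(\theta)$ for its margin. For a nonempty set $\mathcal A$ of at most two arms, let
$$\Omega_{\mathcal A}=\{\theta:\|\theta\|\le2,\ s(\theta)\ge s/4,\ w\cdot v_a\ge s/4\text{ for all }a\in\mathcal A\}.$$

**Lemma 2 (Geometry of three arms).** *There is a probability vector $\mu(\theta)=(\rho_1,\rho_2,\rho_3,f)$, Lipschitz on $\Omega_{\mathcal A}$ with a constant depending only on $s$, with the following properties. For each $a\in\mathcal A$, the allocation $\rho+fe_a$ has nonnegative gain. It attains the benchmark $V$ if $a$ maximizes $w\cdot v_a$ over all arms. If $\mathcal A$ is a singleton, then $f=0$.*

**Lemma 3 (A nearly harmless design).** *Fix $s>0$ and let $n$ be sufficiently large in terms of $s$. There is a design whose gains satisfy $\tilde G_t(P)\ge-n^{-3}\mathbf 1$ for all $P$ and $t\le n$, and whose regret is at most $C_s\sqrt{n\log n}$ when $s(P)\ge s$. There is also a mirror design whose gains are exactly $-\tilde G_t(P)/4$.*

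### A.3 Proofs of the Main Results

#### A.3.1 Proof of Theorem 1

**Part (a).** Let $F(P)$ be either of the gains in the statement. Conditioning on the $n$ complete profiles gives
$$F(P)=\int\Phi\,dP^{\otimes n}$$
for a bounded measurable $\Phi$ that does not depend on $P$. If $y$ is neutral for $P$, then $y\cdot g_P(\pi)=0$ for every rule, so $y\cdot F(P)=0$. Since $F\ge0$, a neutral vector with strictly positive entries forces $F(P)=0$.

For $\sigma\in\{-1,1\}^m$, obtain $P^\sigma$ from $P$ by replacing endpoint $j$ with one minus itself, on all arms, whenever $\sigma_j=-1$. For a probability vector $\omega$ on $\{-1,1\}^m$, put
$$P_\omega=\sum_\sigma\omega_\sigma P^\sigma,\qquad \ell_j(\omega)=\sum_\sigma\omega_\sigma\sigma_j,\qquad Q(\omega)=F(P_\omega).$$
Coordinate $j$ of $v_{P_\omega}$ is $\ell_j(\omega)$ times that of $v_P$. Each coordinate of $Q$ is a polynomial of degree at most $n$ on the affine hull of the simplex.

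Suppose $P$ has a neutral vector $y$ with no zero entry. On the nonempty, relatively open set where $y_j\ell_j(\omega)>0$ for all $j$, the vector $(y_j/\ell_j(\omega))_j$ is strictly positive and neutral for $P_\omega$. Thus $Q$ vanishes on that set, and hence identically. In particular $F(P)=0$.

For a general neutral $y$, choose $i$ with $y_i\ne0$. Modify $P$ by overwriting endpoint $i$ with endpoint $j$, with probability $\eta$ for each $j\ne i$. The modified law has the neutral vector
$$y_i'=\frac{y_i}{1-(m-1)\eta},\qquad y_j'=y_j-\eta y_i'\quad(j\ne i),$$
which has no zero entry for small $\eta>0$. Its gain is therefore zero. The gain is continuous in $\eta$, so $F(P)=0$ for every degenerate $P$.

Now let $P$ be arbitrary. The law $P_\omega$ is degenerate on the hyperplane $\ell_j=0$, which passes through the center of the simplex. Each coordinate of $Q$ vanishes there and is nonnegative on both sides, so it is divisible by $\ell_j^2$. The $\ell_j$ are pairwise nonproportional, so $\prod_j\ell_j^2$ divides it. If $n<2m$, this forces $Q\equiv0$.

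**Part (b).** Use ER for the first $2m-1$ participants. Write $\xi_i=(X_i,A_i)$ and
$$\kappa((x,a),(x',a'))=e^{-\|x-x'\|_2^2}\,(\mathbb I\{a=a'\}-1/K).$$
Give every later participant the rule $q$ defined by
$$Kq(a\mid x)-1=\frac{\det(Y_1,\dots,Y_m)\det(Y_{m+1},\dots,Y_{2m-1},\mathbf 1)}{(m!)^2}\,\kappa(\xi_m,(x,a))\prod_{i<m}\kappa(\xi_i,\xi_{m+i}).$$
The right side lies in $[-1,1]$ and sums to zero over $a$, so $q$ is a rule.

For two independent ER observations, let
$$\Gamma=\mathbb E[\kappa(\xi,\xi')YY'^{\top}]=K^{-2}\sum_a\mathbb E\big[e^{-\|X-X'\|_2^2}\,v_P(X,a)v_P(X',a)^\top\big].$$
The number $y^\top\Gamma y$ is a sum of Gaussian-weighted integrals of the squared moduli of the Fourier transforms of the signed measures $y\cdot v_P(x,a)\,P_X(dx)$. Hence $\Gamma$ is positive semidefinite, and it is positive definite exactly when $P$ is nondegenerate.

Evaluate the gain by (1), using an additional ER observation numbered $2m$. The pairs $(i,m+i)$ are independent. Expanding the first determinant over permutations $\sigma$ gives, for $n\ge2m$,
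$$(m!)^2G_n=\sum_\sigma\operatorname{sgn}(\sigma)\det(\Gamma e_{\sigma(1)},\dots,\Gamma e_{\sigma(m-1)},\mathbf 1)\,\Gamma e_{\sigma(m)}.$$
For invertible $\Gamma$, the determinant here equals $\operatorname{sgn}(\sigma)\det(\Gamma)(\Gamma^{-1}\mathbf 1)_{\sigma(m)}$. Therefore
$$G_n(P)=D(P)\mathbf 1,\qquad D(P)=\frac{(m-1)!}{(m!)^2}\det\Gamma. \tag{6}$$
The identity extends to singular $\Gamma$ by continuity. ∎

#### A.3.2 Proof of Corollary 1

Call the outcome $R$. Fix $P$, an integer $m>n/2$, and cut points $r_1<\dots<r_m$. Let $\nu$ give mass $1/(m+1)$ to each of the resulting bins. Let $P^\eta$ retain a profile from $P$ with probability $\eta$, and otherwise replace its outcomes with independent draws from $\nu$. Take $0<\eta<1/(2m+2)$.

Convert an observation $(x,a,Y)$, with $Y\in[0,1]^m$, into a real outcome as follows. Choose a bin so that
$$\Pr(R>r_j)=1-\frac{j+\frac12-Y_j}{m+1},\qquad j=1,\dots,m.$$
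These probabilities are nonincreasing in $j$. Then draw $R$ from the conditional law of $R(a)$ under $P^\eta$, given $X=x$ and the bin.

Feeding these outcomes to the given design defines a design for $m$ endpoints. Its $j$th gain is $m+1$ times the gain in $\Pr(R>r_j)$, so it is nonnegative under every law. By Theorem 1(a), it is zero.

Under $P^\eta$, the conditional survival probabilities are within $\eta$ of $1-j/(m+1)$. A suitable deterministic $Y(x,a)\in[0,1]^m$ therefore reproduces the conditional outcome laws of $P^\eta$. So the gain in $\Pr(R>r_j)$ under $P^\eta$ vanishes for all small $\eta$. It is a polynomial in $\eta$, so it vanishes at $\eta=1$. The cut points were arbitrary. ∎

#### A.3.3 Proof of Theorem 2

**Part (a).** Put $\Theta=T_0\prod_{k\ge1}T_kT_k'$. By Lemma 1, every batch satisfies
$$\frac{|U|}r\le\frac{1-T}{6mK}\le\frac{1-\Theta}{6mK}=:\eta.$$
All columns thus have $\ell_1$ norm at most one. A determinant is bounded by the product of the $\ell_1$ norms of its columns. Replacing the $2m$ columns in $\alpha_0$, one at a time, by $T_ke_k$ or $T_k'e_k$ gives $|\alpha_0-\Theta|\le2m\eta$. For $k\ge1$, we have $|\alpha_k|\le|u_0|\le\eta$. Hence
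$$|\alpha_0-\Theta|+\sum_{k\ge1}|\alpha_k|\le\frac{1-\Theta}{2K}. \tag{7}$$
Since $\pi_k-\bar\pi$ takes values in $[-1,1]$, we obtain $\hat\pi\ge\Theta\pi_0+(1-\Theta)/(2K)$. The entries of $\hat\pi(\cdot\mid x)$ sum to one.

**Part (b).** Write $g_k=g_P(\pi_k)$, $\tau_k=\mathbb ET_k$, $H=(g_1,\dots,g_m)/r$ and $h=(g_0-b)/r$. Lemma 1 gives $\mathbb Eu_0=\tau_0h$ and, for $k\ge1$, $\mathbb Eu_k=\mathbb Eu_k'=\tau_kg_k/r$.

Each $\alpha_k$ is multilinear, with exactly one factor from each independent batch. With $\tau=\tau_0\prod_{k\ge1}\tau_k^2\ge0$, Cramer's rule gives
$$\mathbb E\alpha_0=\tau(\det H)^2=:\lambda,\qquad (\mathbb E\alpha_k)_{k\ge1}=-\tau\det(H)\operatorname{adj}(H)h.$$
Since $H\operatorname{adj}(H)=\det(H)I$ for every $H$,
$$\mathbb E\,g_P(\hat\pi)=\sum_k(\mathbb E\alpha_k)g_k=\lambda g_0-\lambda(g_0-b)=\lambda b.$$
Clearly $\lambda\ge0$, and (7) gives $\alpha_0\le1$.

**Part (c).** By (7), $1-\alpha_0\le2(1-\Theta)\le2\sum(1-T)$, summing over all batches. Take expectations and apply Lemma 1 with $|\mu|\le m\zeta$. ∎

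#### A.3.4 Proofs of Theorem 3 and Corollary 2

Given the monitor labels, the monitors provide i.i.d. ER observations. Condition also on the first batch. By Theorem 2, a participant who is not a monitor has expected gain $\lambda b\ge0$, or zero if ER is used. This proves harmlessness. The propensity bound comes from step 1.

Write $s=s(P)$. For $N\ge1$, let $\zeta=\max_{\pi\in\Pi}\|\hat g(\pi)-g_P(\pi)\|$. The maximum is attained at one of the $L$ generating rules, so Hoeffding's maximal inequality gives $\mathbb E\zeta\le K\sqrt{2\Lambda/N}$.

Suppose $\zeta\le s/2$. Then $r\ge s/2$ by (3). Mix an optimal rule with a rule of gain $s\mathbf 1$, giving the latter weight $\zeta/s$. The mixture has nonnegative estimated gain and estimated utility at least $V-\zeta/s$. Thus $w\cdot b\ge V-\zeta/s$. Since $w\cdot b\le K$, Theorem 2(c) shows that the conditional expected utility gain is at least
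$$V-C(\zeta+N^{-1/2})/s.$$
If $\zeta>s/2$, this bound holds because the gain is nonnegative and $V\le1$.

Given $M$ earlier monitors, the expected shortfall is therefore at most $Cs^{-1}\sqrt{\Lambda/(M+1)}$. This also covers $N=0$. Finally,
$$\mathbb E\frac1{M+1}=\int_0^1\mathbb Ez^M\,dz\le\int_0^1e^{-(1-z)\mathbb EM}\,dz\le\frac1{\mathbb EM},$$
and Jensen's inequality proves (4).

For the tuned schedule, $p_t<1$ implies $t\ge2$ and $\sum_{i<t}p_i\ge tp_t/2$. Then (4) bounds the shortfall by $Cp_t$. This bound is trivial when $p_t=1$. Summing over $t$ proves Theorem 3.

For Corollary 2, take $p_t=t^{-1/3}$. Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-j}$ inside $[-j,j)^d$ and the complement. Let $j=j(n)$ increase to infinity so slowly that there are $O(\sqrt n)$ cells. For participant $n$, use the class $\Pi_n$ of rules constant on cells. Then $\Lambda=O(\sqrt n)=o(\sum_{t<n}p_t)$.

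These classes are nested, and their union is $L^1(P_X)$-dense among all rules. Hence $\max_{\Pi_n}y\cdot g_P$ increases to $\mathbb E\max_ay\cdot v_P(X,a)$, which is positive for $y\ne0$ by nondegeneracy. By Dini's theorem, the margins are eventually bounded away from zero.

Any rule with nonnegative gain can be mixed with a small amount of a rule with strictly positive gain, and then approximated in $\Pi_n$. So the benchmarks converge to the stated supremum, and (4) gives the lower limit. The upper limit holds because $G_n(P)\ge0$ is the gain of the rule $\mathbb Eq_n$. ∎

#### A.3.5 Proofs of Theorem 4 and Remark 1

**Part (a).** Theorem 3 gives the upper bound. For the lower bound, relabel the endpoints so that $w_1=\max_jw_j\ge1/m$. Let
$$h=\tfrac18,\qquad J=K-3,\qquad 0<\sigma\le h/4,\qquad \beta=\frac h{2\sigma}\ge2,\qquad 0<\eta\le c_1\sigma,$$
where $c_1\le K^{-2}$ is a small constant. Let $z_4,\dots,z_K\in\mathbb R^{m-2}$ consist of the coordinate vectors, the negative of their sum, and zeros. This is possible because $J\ge m-1$.

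Let $P$ be the Bernoulli law with means $\frac12\mathbf 1+v_a$, where
$$v_1=(h,0,0),\qquad v_2=(h-\beta\eta,\eta,0),\qquad v_3=(0,\sigma,0),$$
$$v_a=\Big(-\frac{2h-\beta\eta}J,\ -\frac{\sigma+\eta}J,\ \sigma z_a\Big)\quad(a\ge4).$$
Obtain $P'$ by raising the second mean of arm $K$ by $K\eta$. Its centered effects are $v_a'=v_a-\eta e_2+K\eta\,\mathbb I\{a=K\}e_2$.

Divide first coordinates by $h$ and all others by $\sigma$. At $\eta=0$, the resulting vectors depend only on $K$ and $m$, span $\mathbb R^m$, and sum to zero. Their convex hull therefore contains a neighborhood of zero. Under $P$ and $P'$ they move by at most $Cc_1$. For small $c_1$, both laws thus have margin at least $c_2\sigma$. Set $\sigma=s/c_2$, which is permitted for $s\le s_0$.

Under $P$, arm 1 is admissible and has utility gain $w_1h$. Arm 2 falls short of this by at least $w_1\beta\eta/2$. Every other arm has utility gain at most $w_1\sigma$. Since $\beta\eta\le h/2$,
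$$\mathrm{Reg}_n(P)\ge\frac{w_1}2\max\{\beta\eta\,\mathbb E(n-N_1),\ h\,\mathbb EN_K\}. \tag{8}$$

Under $P'$, arm 2 is admissible, so $V(P')\ge w_1(h-\beta\eta)$. Let $w'$ be $w$ with its second entry raised to $2\beta w_1$. Then
$$w'\cdot v_1'=w'\cdot v_3'=w_1(h-2\beta\eta),\qquad w'\cdot v_2'=w_1(h-\beta\eta).$$
For $a\ge4$, the first two coordinates of $v_a'$ are nonpositive, so $w'\cdot v_a'\le w_1\sigma\le w_1(h-\beta\eta)$.

Suppose the total gain on endpoint 2 is at least $-\eta n/16$. Replacing $w$ by $w'$ lowers the total utility gain by at most $w_1\beta\eta n/8$. Hence
$$\mathrm{Reg}_n(P')\ge w_1\beta\eta\,(\mathbb E'N_1-n/8). \tag{9}$$

By (5), either $\mathbb EN_K\ge c\eta^{-2}$ or $\mathrm{TV}\le1/2$. In the second case, $\mathbb E(n-N_1)+\mathbb E'N_1\ge n/2$. So (8) and (9) show that one of the regrets is at least $c\min\{\eta^{-2},\beta\eta n\}$. Take $\eta=c_1\min\{\sigma,(\sigma/n)^{1/3}\}$. This regret is at least $c\Psi$, and the tolerated harm $\eta n/16$ is of order $s\Psi$.

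**Part (b), lower bound.** Take the Bernoulli law with means $\frac12\mathbf 1+v_a$, where
$$v_{1,2}=\tfrac1{10}\mathbf 1\pm\tfrac1{20}(w_2,-w_1),\qquad v_3=-\tfrac15\mathbf 1.$$
Its margin is bounded below uniformly in $w$. Arms 1 and 2 have strictly positive gains and equal utility. Form two laws by raising both means of arm 1, or both means of arm 2, by $c/\sqrt n$. The raised arm is admissible and optimal, and every other assignment loses at least $c/\sqrt n$. For small $c$, (5) and the triangle inequality give $\mathrm{TV}\le1/2$. Under one of the laws, at least $n/4$ assignments are therefore suboptimal in expectation.

**Part (b), upper bound.** We may assume that $n$ is large in terms of $s$. By (1) and (6), $D(P)$ is the mean of a $[-1,1]$-valued statistic of four ER observations. Also $\Gamma=\frac19\sum_av_av_a^\top$, so $D(P)\ge c_s>0$ when $s(P)\ge s$.

Use $4k$ ER participants to generate $k$ independent coins with success probability $(1+D)/2$. Apply the randomized one-sided binomial test of $D=0$ with exact size $1/5$. Its rejection probability $\phi$ satisfies
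$$0\le\phi-\tfrac15\le kD/2,$$
by monotonicity and by coupling with fair coins. With $k=\lceil C_s\log n\rceil$, Hoeffding's inequality gives $\phi\ge1-1/n$ when $D\ge c_s$.

If the test rejects, run the design of Lemma 3 on the remaining participants. Otherwise run its mirror. The $t$th remaining participant has gain
$$\Big(\phi-\frac{1-\phi}4\Big)\tilde G_t=\frac54\Big(\phi-\frac15\Big)\tilde G_t\ \ge\ -kDn^{-3}\mathbf 1.$$

Finally, with probability $1/n$ decided at the outset, replace this whole procedure by the design of Theorem 1(b). Participants $4,\dots,n$ now have gain at least $D(n^{-1}-kn^{-3})\mathbf 1\ge0$ under every law. The first three receive ER, as do any after the $n$th. The design is thus harmless. When $s(P)\ge s$, these modifications add only $O(k)$ to the regret in Lemma 3.

**Part (c).** Write $s=s(P)$. The claim is trivial if $mKs>1/8$. Otherwise let $y$ attain the minimum in (3). Since $\sum_av_a=0$, we have $|y\cdot v_a|\le Ks$ for all $a$. Choose $j$ with $|y_j|\ge1/m$, and subtract $(y\cdot v_a)/y_j$ from mean $j$ of each arm $a$. The new Bernoulli law is degenerate, so its gain is zero by Theorem 1(a). Its means differ from those of $P$ by at most $mKs$. By Pinsker's inequality, the laws of $n$ complete profiles are within $Cs\sqrt n$ in total variation. The representation $G_n=\int\Phi\,dP^{\otimes n}$, with $\|\Phi\|\le1$, finishes the proof.

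**Remark 1.** With $h=1/8$, let $P$ be the Bernoulli law with means $\frac12\mathbf 1+v_a$, where $v_1=(h,0)$ and $v_{2,3}=(-h/2,\pm h)$. Its regret is $\frac32h\,\mathbb E(N_2+N_3)$. Obtain $P'$ by raising the second mean of arm 3 by $3\eta\le h$. Every allocation admissible under $P'$ gives arm 2 probability at least $\eta/h$. By (5), either $\mathbb EN_3\ge c\eta^{-2}$, or all $n$ allocations have this property with $P$-probability at least $1/2$. The regret is thus at least $c\min\{\eta^{-2},\eta n\}$. Take $\eta=hn^{-1/3}/3$. ∎

### A.4 Proofs of Technical Lemmas

#### A.4.1 Proof of Lemma 1

The variables $D_i$ and $\bar D_{-i}$ are independent, so $\mathbb EU=\mu\,\mathbb ET$.

If $\gamma=1$, then $U=0$. Otherwise let $\bar D$ be the full sample mean. We have $|\psi(\bar D_{-i})-\psi(\bar D)|\le B/(N\varepsilon)\le\gamma$ and $|z|\psi(z)\le\varepsilon(1-\psi(z))$. Hence
$$|U|\le|\bar D|\psi(\bar D)+\frac{B^2}{N\varepsilon}\le\varepsilon\{1-\psi(\bar D)+\gamma\}.$$
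Since $\gamma\le1-T$ and $1-\psi(\bar D)\le1-T+\gamma$, the right side is at most $3\varepsilon(1-T)$.

Finally, $\mathbb E(1-T)\le\gamma+\mathbb E|\bar D_{-1}|/\varepsilon$. Here $\gamma\le\sqrt\gamma\le B/(\varepsilon\sqrt N)$, and Cauchy–Schwarz gives $\mathbb E|\bar D_{-1}|\le|\mu|+\sqrt m\,B/\sqrt N$. ∎

#### A.4.2 Proof of Lemma 2

Allocations correspond bijectively to points of the triangle with vertices $v_1,v_2,v_3$. For $a\in\mathcal A$, the positive part $(v_a)_+$ has maximum norm at least $s/4$. Let $\pi^a$ be the allocation at which the ray through $(v_a)_+$ leaves the triangle. Its gain is nonnegative.

Explicitly, solve $\sum_i\beta_i=0$ and $\sum_i\beta_iv_i=(v_a)_+$. Then
$$\pi^a=\bar\pi+\frac{\beta}{3\max_i(-\beta_i)}.$$
The margin bounds the inverse of this linear system in terms of $s$. Thus $\beta$ is Lipschitz in $\theta$, bounded, and bounded away from zero. So $\pi^a$ is Lipschitz.

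Suppose $a$ maximizes utility. If $v_a\ge0$, then $\pi^a=e_a$ is optimal. Otherwise, say that $v_a$ has positive first coordinate and negative second coordinate. Moving from any admissible gain toward $v_a$ does not decrease utility and reaches the nonnegative first axis. The farthest point of the triangle on that axis is therefore optimal, and it is the gain of $\pi^a$.

If $\mathcal A=\{a\}$, set $\rho=\pi^a$ and $f=0$. Otherwise label $\mathcal A=\{1,2\}$. Both vertices lie in the half-plane $w\cdot g>0$, whose polar angles form an interval of length $\pi$ inside $(-\pi/2,\pi)$. Taking a positive part clips the angle to $[0,\pi/2]$. The two clipped angles either coincide, or lie between the original angles in the same order. In the latter case both rays meet the edge $[v_1,v_2]$.

In either case, $\pi^1-\pi^2=f(e_1-e_2)$ for some $f\ge0$. Set $\rho=\min(\pi^1,\pi^2)$ coordinatewise. Then $\pi^a=\rho+fe_a$, and $(\rho,f)$ is a Lipschitz probability vector. ∎

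#### A.4.3 Proof of Lemma 3

Constants here may depend on $s$. Let $C_1$ be the Lipschitz constant of Lemma 2 for the maximum norms, and put $C_2=64C_1/s$.

**Estimation.** Consider an i.i.d. sequence of ER observations, revealed one per participant until the trial commits to an option as described below. Let $\hat\theta_t$ estimate $\theta$ from its first $t$ terms using (1). With $\epsilon_t=C\sqrt{(\log n)/t}$, Hoeffding's inequality shows that
$$\mathcal E=\{\|\hat\theta_t-\theta\|\le\epsilon_t\text{ for all }t\le n\}$$
has probability at least $1-n^{-3}$. Choose $t_0=O(\log n)$ with $\epsilon_{t_0}\le\min\{s/8,\,1/(16C_1),\,1/(2C_2)\}$.

If $s(\hat\theta_{t_0})<s/2$, use ER throughout. Otherwise let $\mathcal A$ contain the arms whose estimated utility gain at time $t_0$ is at least $s/2$. There are one or two such arms. Choose $\pi^\circ$ with estimated gain $(s/2)\mathbf 1$. On $\mathcal E$, its true gain is at least $(s/4)\mathbf 1$, and $\theta$ and all $\hat\theta_t$ with $t\ge t_0$ lie in $\Omega_{\mathcal A}$.

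**Commitment.** Put $\ell_{t_0-1}=0$ and, coordinatewise,
$$\ell_t=\max\{\ell_{t-1},\ \mu(\hat\theta_t)-C_1\epsilon_t\mathbf 1\}.$$
Freeze this sequence if $\hat\theta_t$ leaves $\Omega_{\mathcal A}$ or if $|\ell_t|$ would exceed one. Neither occurs on $\mathcal E$, where
$$\ell_t\le\mu(\theta),\qquad|\mu(\theta)-\ell_t|\le8C_1\epsilon_t\le\tfrac12. \tag{10}$$

After participant $t\ge t_0$, an uncommitted trial commits to option $o\in\{1,2,3,4\}$ with probability $(\ell_{t,o}-\ell_{t-1,o})/(1-|\ell_{t-1}|)$. Given the entire ER sequence, it has committed to $o$ by time $t$ with probability $\ell_{t,o}$. After commitment, participant $t+1$ receives a mixture of $\pi^\circ$, with weight $C_2\epsilon_t$, and the allocation of the chosen option.

Options 1–3 assign the corresponding arm. Option 4 occurs only if $\mathcal A$ has two arms, say 1 and 2. It splits equally between them until it selects one, and then keeps that arm.

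To make the selection, record an outcome from $a\in\mathcal A$ with probability $1/(6q(a))$, where $q(a)\ge1/4$ is its actual propensity. Let $W_i$ be $w\cdot Y$ for a record from arm 1, $-w\cdot Y$ for a record from arm 2, and zero otherwise. These variables are i.i.d. in $[-1,1]$ with mean $\Delta/6$, where $\Delta=w\cdot(v_1-v_2)$. Select by the sign of $\sum_{i\le j}W_i$ once its modulus exceeds $\sqrt{4j\log n}$.

By Hoeffding's inequality, except with probability $2/n$, no wrong selection occurs and the comparison lasts at most $C(\log n)/\Delta^2$ steps. The expected loss of option 4 relative to the better arm is therefore at most
$$C+|\Delta|\min\{n,\ C(\log n)/\Delta^2\}\le C\sqrt{n\log n}. \tag{11}$$

**Gains.** Condition on an ER sequence in $\mathcal E$ that passes the check at $t_0$. For $t\ge t_0$, the conditional expectation of $g_P(q_{t+1})$ is
$$(1-C_2\epsilon_t)\Big[\sum_{a=1}^3\ell_{t,a}v_a+\ell_{t,4}\bar v_t\Big]+C_2\epsilon_t|\ell_t|\,g_P(\pi^\circ), \tag{12}$$
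where $\bar v_t$ is a convex combination of the $v_a$ with $a\in\mathcal A$. By (10), the bracket is within $8C_1\epsilon_t$ of $\sum_a\rho_av_a+f\bar v_t$, which is nonnegative by Lemma 2. The last term of (12) is at least $8C_1\epsilon_t\mathbf 1$. So (12) is nonnegative. All other participants on $\mathcal E$ receive ER, and hence $\tilde G_t\ge-n^{-3}\mathbf 1$.

If $s(P)\ge s$, then on $\mathcal E$ the check passes and $\mathcal A$ contains a utility-maximizing arm $a^*$. By Lemma 2, the utility shortfall in (12) is at most
$$C\epsilon_t+\ell_{t,4}\,w\cdot(v_{a^*}-\bar v_t).$$
The first terms sum to $O(\sqrt{n\log n})$. The second terms sum to the expected loss of option 4, bounded in (11). The first $t_0$ participants and the complement of $\mathcal E$ add $O(\log n)$.

**The mirror.** Run the same procedure, but replace each prescribed allocation $q$ by $\bar\pi-(q-\bar\pi)/4$. This leaves ER unchanged and has all propensities at least $1/6$. In option 4, compute the recording probabilities from these actual propensities. The variables $W_i$ then have the same law as before, and so does the sequence of prescribed allocations. Since $g_P$ is affine and vanishes at $\bar\pi$, the gains are $-\tilde G_t/4$. ∎
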